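# Dimension-free stability of low-rank recovery with arbitrary missing Weyl coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Omit any $k$ coefficients from the Weyl expansion of a $d\times d$ matrix, in a cyclic, multiqubit or mixed Weyl system. Let $R$ be the least rank of a nonzero matrix supported on the omitted coefficients. We prove that, on matrices of rank at most $R-\varepsilon d$, the remaining data have inverse Frobenius constant at most $\exp((20/\varepsilon)^{3k})$, whatever the dimension and the pattern. For fixed $\varepsilon<1/2$, explicit patterns on qubits and one qudit show that doubly exponential growth in $k$ is necessary.

For density matrices and adjoint-closed patterns that retain the trace, identifiability at rank $r_0$ gives the same bound at rank $r$ whenever $2r\le r_0-\varepsilon d$. A cyclic pattern with ten coefficients shows that the factor two is optimal. This factor disappears, also against competitors of unrestricted rank, when every prime factor of $d$ exceeds $(14/\varepsilon)^k$. Finally, omit two noncommuting Weyl matrices and their adjoints in prime dimension $p$. For $p-2r\ge3$, the worst constant on rank-$r$ states is exponential in $p/(p-2r)$.

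## 1 Question, normalization and earlier work

Eriksson [1] computed the stability of low-rank tomography for one pattern of four commuting erasures in dimension $9n$. There the constant depends only on the ratio of rank to dimension, and it diverges like an inverse square root exactly where identifiability ends. Other patterns were left open. We ask whether every pattern has a dimension-free constant up to its own identifiability threshold, and how large that constant can be.

Let $X_Ne_j=e_{j+1\bmod N}$ and $Z_Ne_j=e^{2\pi ij/N}e_j$. A *Weyl system* of dimension $d=d_1\cdots d_l$ consists of the matrices

$$W_w=\bigotimes_{i=1}^l X_{d_i}^{a_i}Z_{d_i}^{b_i},\qquad w=(a,b)\in\Lambda=(\mathbb Z_{d_1}\times\dots\times\mathbb Z_{d_l})^2 .$$

The cyclic case is $l=1$, and the Pauli case is $d_1=\dots=d_l=2$. These matrices are orthogonal, $\|W_w\|_F^2=d$, and $W_uW_w$ is a phase times $W_{u+w}$. Moreover

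$$W_uW_w=e^{2\pi i\langle u,w\rangle}W_wW_u$$

for a nondegenerate alternating pairing $\langle\cdot,\cdot\rangle:\Lambda\times\Lambda\to\mathbb R/\mathbb Z$.

A *pattern* is a set $E\subset\Lambda$ of $k\ge1$ labels. Let $\mathcal K$ be the complex span of $\{W_w:w\in E\}$, let $P$ be the orthogonal projection onto $\mathcal K$, and let $Q=I-P$ be the data map. Define

$$R(E)=\min_{0\ne H\in\mathcal K}\operatorname{rank}H,\qquad G(E,t)=\sup_{D\ne0,\ \operatorname{rank}D\le t}\frac{\|D\|_F}{\|QD\|_F}.$$

Here $D$ stands for the difference of two candidate matrices. By compactness, $G(E,t)$ is finite exactly when $t<R(E)$.

Call $E$ *symmetric* if $E=-E$ and $0\notin E$. Let $\mathcal D_r$ be the set of density matrices of rank at most $r$. For symmetric patterns put

$$C(E,r)=\sup_{\substack{\rho,\rho'\in\mathcal D_r\\ \rho\ne\rho'}}\frac{\|\rho-\rho'\|_F}{\|Q(\rho-\rho')\|_F},\qquad B(E,r)=\sup_{\substack{\rho\in\mathcal D_r,\ \rho'\in\mathcal D_d\\ \rho\ne\rho'}}\frac{\|\rho-\rho'\|_F}{\|Q(\rho-\rho')\|_F}.$$

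The pattern is *rank-$r$ complete* if no denominator in $C$ vanishes, and *rank-$r$ strictly complete* if no denominator in $B$ vanishes. Rank bounds are positive integers.

Carmeli, Heinosaari, Schultz and Toigo [2] characterize both notions by inertia. Baldwin, Deutsch and Kalev [3] show that strict completeness gives robust convex recovery, with a constant that depends on the measurement.

The standard bound for all patterns is the Donoho–Stark argument [4]. Since $|\operatorname{Tr}W_w^\dagger D|^2\le t\|D\|_F^2$ at rank $t$, one has $G(E,t)\le(1-kt/d)^{-1/2}$. This needs $t<d/k$, whereas $R(E)$ can be close to $d$. Restricted isometry theorems [5] concern randomly chosen coefficients and do not locate the threshold of a given pattern. We know of no earlier dimension-free bound up to that threshold for arbitrary patterns in cyclic systems.

The closest scalar result is Nazarov's form of Turán's lemma [6]. If $f$ is a trigonometric polynomial with $k$ terms and $A$ is a subset of the circle of measure $\varepsilon$, then the coefficients of $f$ are at most $(C/\varepsilon)^{k-1}\sup_A|f|$, whatever the frequencies. Proposition 8 below is a noncommutative counterpart. Theorem 2 shows that the single exponential in $k$ does not survive.

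The proofs use several established ideas.

- The exponential conjugation in Lemma 5 is of Combes–Thomas type. It plays the role of the log-Hölder bounds for the density of states of Craig and Simon [7] and Bourgain and Klein [8], in which the hopping range is fixed.
- Integrality is used to control small singular values in Lück's approximation theorem [9], which Jaikin-Zapirain [10] extended qualitatively to complex group algebras. Lemma 7 combines integrality with an interpolation determinant in the manner of Laurent [11].
- Section 7 uses Harper's operator in the chiral gauge [12]. Its narrow bands near rational flux were studied by Helffer and Sjöstrand [13].

## 2 Stability and identifiability for arbitrary patterns

Throughout, $0<\varepsilon\le1$ and

$$\kappa=\kappa(k,\varepsilon)=\exp\bigl((20/\varepsilon)^{3k}\bigr).$$

**Theorem 1 (Stability up to the threshold).** *In every Weyl system, every pattern $E$ with $k$ labels satisfies*

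$$G(E,t)\le\kappa(k,\varepsilon)\qquad\text{for all } t\le R(E)-\varepsilon d .$$

**Theorem 2 (Doubly exponential growth is necessary).** *Let $0<\varepsilon<1/2$ and let $L\ge1$ be an integer. In a system of $2L+2$ qubits and one qudit there is a pattern with $k=6L+3$ labels such that*

$$d/2\le R(E)-\varepsilon d\qquad\text{and}\qquad G(E,d/2)\ge\exp(2^L).$$

For each fixed $\varepsilon<1/2$, the best constant in Theorem 1, over all systems and all patterns with at most $k$ labels, is therefore $\exp(\exp(\Theta(k)))$.

For states, the thresholds of identifiability and stability can differ.

**Theorem 3 (States).** *Let $E$ be a symmetric pattern with $k$ labels in any Weyl system.*

*(a) If $E$ is rank-$r_0$ complete, then $r_0<\lfloor d/2\rfloor$, and $C(E,r)\le\kappa$ whenever $2r\le r_0-\varepsilon d$.*

*(b) Suppose that*

$$w-w'\ \text{has order greater than }(14/\varepsilon)^k\ \text{for all distinct }w,w'\in E. \tag{1}$$

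*Then $C(E,r)\le\kappa$ whenever $2r\le(1-\varepsilon)d$. If in addition $E$ is rank-$r_0$ strictly complete, then $B(E,r)\le\kappa$ whenever $r\le r_0-\varepsilon d$.*

*(c) In the cyclic system of dimension $d=2N$, with $N\ge11$ odd, some symmetric pattern with ten labels is strictly complete at rank $d/2-6$ and yet has*

$$C\bigl(E,(d-2)/4\bigr)\ge d/(2\pi).$$

*Hence the factor two in (a) cannot be replaced by a smaller constant.*

Condition (1) holds for every pattern when all prime factors of $d$ exceed $(14/\varepsilon)^k$. In such dimensions both state problems are stable to within $\varepsilon d$ of their exact thresholds.

**Theorem 4 (Four noncommuting erasures).** *Let $d=p$ be an odd prime and suppose $g=p-2r\ge3$. As $E$ ranges over the patterns $\{\pm u,\pm v\}$ with $\langle u,v\rangle\ne0$,*

$$\tfrac1{12}\,2^{p/(32g)}\le\max_E C(E,r)\le e^{7p/g}.$$

By Theorem 3(a), this covers every rank at which these patterns are complete. The inverse square-root law of [1] thus does not extend to arbitrary four erasures.

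## 3 Rescaling the coefficients and separating the labels

Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$. A *grading of width* $\eta<1$ on $E$ is a family $\lambda_w\in[0,\eta]$, with minimum zero, such that for some $u\in\Lambda$

$$\lambda_w-\lambda_{w'}\equiv\langle u,w-w'\rangle\pmod 1\qquad(w,w'\in E).$$

A grading lets us change the relative sizes of the coefficients at a small cost in rank.

**Lemma 5 (Rescaling).** *Let $\lambda$ be a grading of width $\eta$. For $H=\sum_{w\in E}c_wW_w$ and $s\ge0$ put $H_s=\sum_{w\in E} c_we^{s\lambda_w}W_w$. Then*

$$\sigma_j(H)\ge e^{-s}\sigma_{j+\lfloor\eta d\rfloor}(H_s)\qquad(1\le j\le d-\lfloor\eta d\rfloor).$$

*Proof.* Multiply on the left by $W_{w_0}^\dagger$, where $\lambda_{w_0}=0$. This translates the labels and changes the coefficients only by phases. We may thus assume $\lambda_w\equiv\langle u,w\rangle$.

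Let $q$ be the order of $u$, and let $U$ be a phase multiple of $W_u$ with $U^q=I$. Since $\operatorname{Tr}U^j=0$ for $0<j<q$, each $q$-th root of unity is an eigenvalue of multiplicity $d/q$. Write $U=e^{2\pi i\Theta}$, with $\Theta$ Hermitian and its spectrum in $[0,1)$. Then $W_w$ maps the $\theta$-eigenspace of $\Theta$ to the eigenspace of $\theta+\lambda_w\bmod1$.

Put $\eta'=\max_w\lambda_w$, a multiple of $1/q$. When $\theta<1-\eta'$, no reduction modulo one occurs. So $e^{s\Theta}He^{-s\Theta}$ and $H_s$ agree on a subspace of codimension $\eta'd\le\lfloor\eta d\rfloor$. Therefore

$$\sigma_{j+\lfloor\eta d\rfloor}(H_s)\le\sigma_j(e^{s\Theta}He^{-s\Theta})\le e^s\sigma_j(H).\qquad\square$$

For nonempty $S\subset E$, let $\Gamma_S$ be the subgroup of $\Lambda$ generated by $S-S$. One narrow grading suffices to split every set for which this group is large.

**Lemma 6 (Separation).** *Let $n\ge3$ be an integer and $M=2^kn^{k-1}$. There is a grading of width $2/n$ such that, for every nonempty $S\subset E$,*

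$$\max_{w,w'\in S}|\lambda_w-\lambda_{w'}|\le\frac1{6M}\quad\Longrightarrow\quad|\Gamma_S|\le M .$$

*Proof.* Put $\gamma=1/(6M)$ and

$$\nu_S(u)=\max_{w,w'\in S}\|\langle u,w-w'\rangle\|_{\mathbb T},\qquad \mathcal B_S=\{u\in\Lambda:\nu_S(u)\le\gamma\}.$$

The function $\nu_S$ is even and subadditive. For positive integers $j$ it satisfies $\nu_S(ju)=j\nu_S(u)$ as long as $j\nu_S(u)\le1/2$.

We claim that $\mathcal B_S$ has density at most $1/M$ in $\Lambda$ whenever $|\Gamma_S|>M$. If $\nu_S$ vanishes on $\mathcal B_S$, then $\mathcal B_S$ is the annihilator of $\Gamma_S$, which has density $1/|\Gamma_S|$. Otherwise some element of $\mathcal B_S$ has a multiple $u_1$ with $2\gamma<\nu_S(u_1)\le3\gamma$. Then $\nu_S(ju_1)>2\gamma$ for $1\le j\le M$. The translates $\mathcal B_S+ju_1$, $0\le j\le M$, are therefore disjoint, and the claim follows.

Fix $w_0\in E$. Divide $(\mathbb R/\mathbb Z)^{k-1}$ into $n^{k-1}$ equal cubes. By the pigeonhole principle, the set

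$$\mathcal B=\{u:\|\langle u,w-w_0\rangle\|_{\mathbb T}\le1/n\text{ for all }w\in E\}$$

has density at least $n^{-(k-1)}=2^k/M$. There are fewer than $2^k$ sets $S$, so some $u\in\mathcal B$ lies in no $\mathcal B_S$ with $|\Gamma_S|>M$. Lift the numbers $\langle u,w-w_0\rangle$ to $[-1/n,1/n]$ and subtract their minimum. This is the required grading. $\square$

## 4 Bounding the singular values

### 4.1 Labels that generate a small group

In this case we use arithmetic. The coefficients remain arbitrary complex numbers, and only the basis matrices need to be algebraic.

**Lemma 7 (An arithmetic bound).** *Let $A_1,\dots,A_k$ be monomial matrices whose nonzero entries are $q$-th roots of unity, and put $A(x)=\sum_j x_jA_j$. Suppose that $\operatorname{rank}A(x)\ge R$ for all $x\in\mathbb C^k\setminus\{0\}$. For integers $1\le m\le R$ and $\|c\|_\infty=1$,*

$$\sigma_{R-m+1}(A(c))\ge\exp\bigl(-qk\log(6k)\,(2R/m)^k\bigr).$$

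*Proof.* Put $\delta=\sigma_{R-m+1}(A(c))>0$. We may assume $\delta\le1$. After reordering and multiplying $c$ by a phase, we may also assume $c_1=1$.

*A nonzero algebraic integer.* The $R\times R$ minors of $A(x)$ are forms of degree $R$ whose only common zero is the origin. The same is true of $k$ generic linear combinations of them. These form a regular sequence, whose quotient ring has Hilbert series $(1+z+\dots+z^{R-1})^k$; see [14]. Hence every form of degree greater than $k(R-1)$ lies in the ideal of the minors.

Apply this fact $k$ times, starting in degree $2kR$. It shows that the forms of degree $2kR$ have a basis $\Phi_1,\dots,\Phi_N$, where

$$N=\binom{2kR+k-1}{k-1},$$

in which each $\Phi_i$ is a monomial of degree $kR$ times a product of $k$ minors. Let $\Delta$ be the determinant whose columns are the coefficient vectors of the $\Phi_i$. It is a nonzero element of $\mathbb Z[e^{2\pi i/q}]$.

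*Its conjugates.* A Galois automorphism replaces the $A_j$ by other unitary monomial matrices. On the unit torus each conjugate minor thus has modulus at most $k^R$. By Parseval's identity and Hadamard's inequality, every conjugate of $\Delta$ has modulus at most $k^{kRN}$.

*Its own size.* Substitute $x_1=y_1$ and $x_j=c_jy_1+y_j$ for $j\ge2$. This acts on forms of a fixed degree by a unitriangular matrix, so it preserves $\Delta$. Now

$$A(x)=y_1A(c)+\sum_{j\ge2}y_jA_j .$$

On the torus $|y_1|=1$, $|y_2|=\dots=|y_k|=\delta$, all singular values of $A(x)$ are at most $2k$. Those of index at least $R-m+1$ are at most $k\delta$. Each minor is bounded by $\sigma_1\cdots\sigma_R\le(2k)^R\delta^m$, and $|x_j|\le2$. Hence $|\Phi_i|\le(4k)^{kR}\delta^{km}$ on this torus. Likewise $|\Phi_i|\le(4k)^{kR}$ on the unit torus in $y$.

Write $\Phi_i=\sum_\alpha\varphi_{\alpha i}\,y_1^{2kR-|\alpha|}y_2^{\alpha_2}\cdots y_k^{\alpha_k}$. Parseval's identity on the two tori gives

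$$\sum_\alpha|\varphi_{\alpha i}|^2\delta^{2(|\alpha|-km)}\le(4k)^{2kR},\qquad\sum_\alpha|\varphi_{\alpha i}|^2\le(4k)^{2kR}.$$

Divide each row with $|\alpha|<km$ by $\delta^{km-|\alpha|}$. Every column then has norm at most $\sqrt2(4k)^{kR}\le(6k)^{kR}$. Consequently $|\Delta|\le\delta^J(6k)^{kRN}$, where

$$J=\sum_{|\alpha|<km}(km-|\alpha|)=\binom{km+k-1}{k}=m\binom{km+k-1}{k-1}.$$

*Comparison.* The norm of $\Delta$ is a nonzero integer, and the field has degree at most $q$. So $1\le\delta^J(6k)^{qkRN}$. Since

$$\frac NJ=\frac1m\prod_{i=1}^{k-1}\frac{2kR+i}{km+i}\le\frac1m\Bigl(\frac{2R}m\Bigr)^{k-1},$$

we obtain $\log(1/\delta)\le qk\log(6k)(2R/m)^k$. $\square$

### 4.2 Arbitrary labels

We rescale until the dominant terms generate a small group, and then apply Lemma 7 to those terms.

**Proposition 8 (A uniform singular-value bound).** *Every nonzero $H=\sum_{w\in E}c_wW_w$ has at least $R(E)-2\varepsilon d/3$ singular values that are at least $\kappa^{-1/2}\|c\|_\infty$. Under (1), it has at least $d-\varepsilon d/3$ such singular values.*

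*Proof.* Take $\|c\|_\infty=1$ and write $R=R(E)$. Apply Lemma 6 with $n=\lceil6/\varepsilon\rceil\le7/\varepsilon$. The resulting grading has width at most $\varepsilon/3$, and $M\le(14/\varepsilon)^k/7$. Put

$$a=Mk\log(6k)\,(6/\varepsilon)^k .$$

Consider two labels with nonzero coefficients and $|\lambda_w-\lambda_{w'}|>1/(6M)$. The inequality

$$\bigl|\log|c_w|-\log|c_{w'}|+s(\lambda_w-\lambda_{w'})\bigr|\le2a$$

holds on an interval of $s$ of length at most $24aM$. There are fewer than $k^2/2$ such pairs. We can therefore choose $s\in[0,12k^2aM]$ outside all these intervals.

Let $\mu=\max_w|c_w|e^{s\lambda_w}\ge1$ and

$$S=\{w\in E:|c_w|e^{s\lambda_w}\ge e^{-2a}\mu\}.$$

By the choice of $s$, the grading varies by at most $1/(6M)$ on $S$. Hence $|\Gamma_S|\le M$. Let $H'$ be the part of $H_s$ supported on $S$. Then

$$\|H_s-H'\|_{\rm op}\le ke^{-2a}\mu\le e^{-a}\mu/2 . \tag{2}$$

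For the first assertion we may assume $R>2\varepsilon d/3$, so that $m=\lceil\varepsilon d/3\rceil\le R$. Fix $w_0\in S$. The matrix $W_{w_0}^\dagger H'$ is a combination of the $W_v$ with $v\in S-w_0\subset\Gamma_S$, and its largest coefficient has modulus $\mu$. The nonzero entries of these $W_v$ are $|\Gamma_S|$-th roots of unity. Every nontrivial combination of them has rank at least $R$. As $2R/m\le6/\varepsilon$, Lemma 7 gives

$$\sigma_{R-m+1}(H')\ge e^{-a}\mu .$$

By (2) and Lemma 5, at least $R-m+1-\varepsilon d/3\ge R-2\varepsilon d/3$ singular values of $H$ are at least $e^{-a-s}/2$. Using $k^3\log(6k)\le5^k$,

$$\log2+a+s\le14k^2aM\le\tfrac27\,k^3\log(6k)\,(1176/\varepsilon^3)^k\le\tfrac12(20/\varepsilon)^{3k}.$$

Thus $e^{-a-s}/2\ge\kappa^{-1/2}$.

Under (1), the bound $|\Gamma_S|\le M$ forces $|S|=1$. All $d$ singular values of $H'$ then equal $\mu$, and (2) with Lemma 5 gives the second assertion. $\square$

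*Proof of Theorem 1.* Let $\operatorname{rank}D\le t\le R(E)-\varepsilon d$, and write $H=PD=\sum c_wW_w$. We may assume $H\ne0$. The Eckart–Young theorem and Proposition 8 give

$$\|QD\|_F^2=\|D-H\|_F^2\ge\sum_{j>t}\sigma_j(H)^2\ge\frac{\varepsilon d}{3\kappa}\|c\|_\infty^2\ge\frac{\varepsilon}{3k\kappa}\|PD\|_F^2 . \tag{3}$$

Hence $\|D\|_F^2\le(1+3k\kappa/\varepsilon)\|QD\|_F^2\le\kappa^2\|QD\|_F^2$. $\square$

## 5 A doubly exponential example

We construct sparse Laurent polynomials whose squares nearly cancel, and attach them to anticommuting matrices. Repeated squaring supplies the double exponential, as it does in the standard extremal examples for the effective Nullstellensatz.

*Proof of Theorem 2.* Put $n=2L+1$ and

$$h(x)=\frac{(1-x^n)(1+x)}{1-x}=1+2x+\dots+2x^{n-1}+x^n .$$

Let $h_0,h_1$ be the even and odd parts of $h$. Since $n$ is odd,

$$h_0^2-h_1^2=h(x)h(-x)=1-x^{2n}.$$

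Also $h_0h_1=\sum_{j\in\mathcal J}p_jx^j$, where $\mathcal J=\{1,3,\dots,2n-1\}$ and every $p_j\ge2$. Choose $a_j$ with $a_j^2=-2ip_j$, so that $|a_j|\ge2$. Set

$$f_0(z)=h_0(z^2)+ih_1(z^2),\qquad f_j(z)=a_jz^j\quad(j\in\mathcal J).$$

Each exponent $0,1,\dots,2n$ occurs exactly once in this family, and

$$f_0^2+\sum_{j\in\mathcal J}f_j^2=1-z^{4n}. \tag{4}$$

*Squaring the remainder.* Each of the two terms on the right of (4) has the form $\xi z^{2\mu}$, where $\mu$ is the largest or the smallest exponent used so far. Given such a term, take an index $j\in\mathcal J$ not yet modified and replace $f_j$ by

$$a_jz^j-\frac{\xi}{2a_j}z^{2\mu-j}.$$

The cross term cancels $\xi z^{2\mu}$ and leaves $\xi'z^{2\mu'}$ in its place, with $\mu'=2\mu-j$ and $|\xi'|\le|\xi|^2/16$. Because $0<j<2n$, the exponent $\mu'$ is a new largest or a new smallest exponent, respectively.

Perform this step $L$ times at each end. The family now has $2n+1+2L=6L+3$ terms, all with different exponents. On $|z|=1$,

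$$\Bigl|f_0^2+\sum_{j\in\mathcal J}f_j^2\Bigr|\le\beta:=2\cdot16^{\,1-2^L}. \tag{5}$$

*The pattern.* On $n+1=2L+2$ qubits take the Jordan–Wigner matrices $Z_2\otimes\dots\otimes Z_2\otimes X_2\otimes I\otimes\dots\otimes I$. Denote them by $\gamma_j$, for $j\in\{0\}\cup\mathcal J$. They anticommute and square to $I$. Add a qudit of dimension $N$, and let $E$ consist of the labels of $\gamma_j\otimes Z_N^\mu$, where $\mu$ is an exponent of $f_j$. Let $\ell$ be the difference between the largest and smallest exponents, and take $N\ge\ell/(1/2-\varepsilon)$.

A nonzero element of $\mathcal K$ is a direct sum $\bigoplus_{z^N=1}A(z)$, where $A$ is a matrix Laurent polynomial of size $d/N$. The exponents are distinct, so the leading coefficient of $A$ is a nonzero multiple of a single $\gamma_j$. Thus $\det A$ is not identically zero, and it has at most $\ell d/N$ nonzero roots counted with multiplicity. The nullity of $A(z)$ is at most the multiplicity of $z$ as a root. Hence

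$$R(E)\ge d-\ell d/N\ge(1/2+\varepsilon)d .$$

*A nearly invisible matrix.* Put $H=\sum_j\gamma_j\otimes f_j(Z_N)\in\mathcal K$. Anticommutation and (5) give $\|H^2\|_{\rm op}\le\beta$.

It follows that $\sigma_{d/2+1}(H)\le\sqrt\beta$. Otherwise there would be a subspace $V$ of dimension greater than $d/2$ with $\|Hv\|>\sqrt\beta\|v\|$ for all nonzero $v\in V$. Some nonzero $v\in V$ would have $Hv\in V$, and then $\|H^2v\|>\beta\|v\|$.

Let $D$ be a best rank-$d/2$ approximation of $H$. Then $\|QD\|_F^2\le\|D-H\|_F^2\le\beta d/2$, while $\|D\|_F^2\ge\|H\|_F^2/2\ge4d$. Therefore

$$G(E,d/2)\ge\sqrt{8/\beta}=4^{2^L}/2\ge\exp(2^L).\qquad\square$$

## 6 States, strict completeness and convex reconstruction

Write $n_\pm$ for the numbers of positive and negative eigenvalues. We use two standard facts [2]. If $\rho\in\mathcal D_r$ and $\rho'\ge0$, then $n_+(\rho-\rho')\le r$. Conversely, a nonzero traceless Hermitian $D$ is a positive multiple of a difference of states of ranks $n_+(D)$ and $n_-(D)$. For a symmetric pattern, $\mathcal K$ consists of traceless matrices and is closed under adjoints.

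### 6.1 The upper bounds

*Proof of Theorem 3(a).* Take $w\in E$ of order $q$, and a phase multiple $U$ of $W_w$ with $U^q=I$. Use $U$ if $q=2$, and $i(U-U^\dagger)$ if $q\ge3$. This is a nonzero Hermitian element of $\mathcal K$ with symmetric spectrum. Completeness therefore fails at rank $\lfloor d/2\rfloor$.

Next suppose that $0\ne A\in\mathcal K$ has rank at most $r_0$. One of $A+A^\dagger$ and $i(A-A^\dagger)$ is nonzero, and its quadratic form vanishes on $\ker A$. Both of its inertias are then at most $r_0$, which contradicts completeness. Thus $R(E)>r_0$. Since $C(E,r)\le G(E,2r)$, Theorem 1 applies. $\square$

*Proof of Theorem 3(b).* The bound on $C$ follows as in (3), using the second assertion of Proposition 8.

For $B$, let $D=\rho-\rho'$ with $\rho\in\mathcal D_r$, and assume $H=PD\ne0$. Strict completeness gives $n_+(H)>r_0$. By Proposition 8, at least $r_0-\varepsilon d/3$ eigenvalues of $H$ are at least $\kappa^{-1/2}\|c\|_\infty$. But $D$ has at most $r\le r_0-\varepsilon d$ positive eigenvalues. The Hoffman–Wielandt inequality yields

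$$\|QD\|_F^2=\|D-H\|_F^2\ge\frac{2\varepsilon d}{3\kappa}\|c\|_\infty^2 ,$$

and we conclude as in (3). $\square$

**Corollary 9 (Noise and approximate rank).** *Let $E$ be symmetric and rank-$r_0$ strictly complete, assume (1), and let $r\le r_0-\varepsilon d$. Let $\rho$ be any state and $\|y-Q\rho\|_F\le\xi$. Every minimizer $\widehat\rho$ of $\|Q\rho'-y\|_F$ over all states $\rho'$ satisfies*

$$\|\widehat\rho-\rho\|_F\le2\kappa\Bigl(\xi+\min_{\rho_r\in\mathcal D_r}\|\rho-\rho_r\|_F\Bigr).$$

*Proof.* Minimality gives $\|Q(\widehat\rho-\rho)\|_F\le2\xi$. For each $\rho_r\in\mathcal D_r$, Theorem 3(b) then gives $\|\widehat\rho-\rho_r\|_F\le\kappa(2\xi+\|\rho-\rho_r\|_F)$. Apply the triangle inequality. $\square$

### 6.2 A strictly complete but unstable pattern

*Proof of Theorem 3(c).* Since $N$ is odd, the cyclic system of dimension $2N$ is the product of those of dimensions $2$ and $N$, up to relabelling. Write $X=X_N$, $Z=Z_N$ and $\omega=e^{2\pi i/N}$. With independent signs, omit

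$$I\otimes Z^{\pm1},\qquad X_2\otimes X^{\pm1}Z^{\pm1},\qquad X_2Z_2\otimes X^{\pm1}Z^{\pm1}.$$

The Hermitian elements of $\mathcal K$ are

$$H=\begin{pmatrix}F&T\\T^\dagger&F\end{pmatrix},\qquad F=f(Z),\qquad T=Xg(Z)+X^{-1}h(Z),$$

where $f(z)=az+\bar az^{-1}$ and $g,h\in\operatorname{span}(z,z^{-1})$. Write $f_j=f(\omega^j)$, and similarly $g_j,h_j$. Then $Te_j=g_je_{j+1}+h_je_{j-1}$. Squaring is injective on the $N$-th roots of unity, so each of $f,g,h$, if nonzero, vanishes at no more than one of them.

*Every nonzero $H$ has rank at least $d-7$.* First let $f=0$. Suppose $g\ne0$; the case $h\ne0$ is symmetric. The columns $1\le j\le N-2$ of $T$ with $g_j\ne0$ have their last nonzero entries in different rows. Hence $\operatorname{rank}H=2\operatorname{rank}T\ge d-6$.

Now let $f\ne0$. Change at most one entry of $F$ to obtain an invertible diagonal matrix $F'$, and put $F'$ in the upper left block. Taking the Schur complement gives

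$$\operatorname{rank}H\ge N-1+\operatorname{rank}Y,\qquad Y=F-T^\dagger F'^{-1}T .$$

The entry $Y_{ij}$ vanishes unless $i-j\equiv0,\pm2\pmod N$, and $Y_{j+2,j}=-\bar h_{j+2}g_j/F'_{j+1,j+1}$. If $g$ and $h$ are both nonzero, the same argument on the columns $2\le j\le N-3$ gives $\operatorname{rank}Y\ge N-6$.

If $h=0$, then $Y$ is diagonal. With at most one exception, $Y_{jj}=0$ forces $\omega^j$ to be a zero of

$$f(z)f(\omega z)-|g(z)|^2 .$$

On the unit circle this is a combination of $z^2,1,z^{-2}$. It is not identically zero, because $f(z)f(\omega z)<0$ when $z$ and $\omega z$ lie on opposite sides of a zero of $f$. It therefore vanishes at no more than two $N$-th roots of unity, and $\operatorname{rank}Y\ge N-3$. The case $g=0$ is the same with $\omega^{-1}$ in place of $\omega$. This proves the rank bound.

*Strict completeness.* In the eigenbasis of $X$, the matrix $Z$ is a cyclic shift. So $H$ couples only neighbouring vertices of an $N$-cycle, with $\mathbb C^2$ at each vertex. Deleting one vertex leaves a principal submatrix of rank at least $d-11$. Its spectrum is symmetric, since a path is bipartite. By interlacing, $n_\pm(H)\ge d/2-5$. The pattern is therefore strictly complete at rank $d/2-6$.

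*Instability.* Take $F=\operatorname{diag}(2\sin(2\pi j/N))$ and

$$D=\begin{pmatrix}I\\X\end{pmatrix}F\begin{pmatrix}I&X^\dagger\end{pmatrix}=\begin{pmatrix}F&FX^\dagger\\XF&XFX^\dagger\end{pmatrix}.$$

This matrix is traceless, with $n_\pm(D)=(N-1)/2=(d-2)/4$ and $\|D\|_F^2=8N$. Replacing its lower right block by $F$ gives an element of $\mathcal K$. Hence

$$\|QD\|_F^2\le\|XFX^\dagger-F\|_F^2=8N\sin^2(\pi/N),$$

and $C(E,(d-2)/4)\ge N/\pi$. $\square$

## 7 Four erasures and the exponential singularity

*Proof of Theorem 4, upper bound.* Let $\operatorname{rank}D\le2r=p-g$ and $H=PD\ne0$. After scaling and relabelling, the largest coefficient of $H$ is that of $W_u$ and has modulus one. Put $h=\lfloor g/3\rfloor\ge g/5$.

The labels $u,v$ form a basis of $\mathbb Z_p^2$. There is therefore a grading with

$$\lambda_{-u}=0,\qquad\lambda_{\pm v}=h/p,\qquad\lambda_u=2h/p .$$

For $s=(p/h)\log3$, one coefficient of $H_s$ has modulus $9$, and the others have total modulus at most $7$. So $\sigma_p(H_s)\ge2$, and Lemma 5 gives $\sigma_{p-2h}(H)\ge2\cdot3^{-5p/g}$.

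Put $x=p/g\ge1$. Since $g-2h\ge g/3$ and $\|H\|_F^2\le4p$, the Eckart–Young theorem gives $\|PD\|_F^2\le3x\,3^{10x}\|QD\|_F^2$. Hence

$$C(E,r)^2\le1+3x\,3^{10x}\le e^{14x}.\qquad\square$$

*Proof of Theorem 4, lower bound.* Put $\delta=12\cdot2^{-p/(32g)}$. Since $C(E,r)\ge1$ always, we may assume $\delta<1$, which gives $p/g>100$. Set

$$m=\Bigl\lceil\frac p4+\frac{g+1}2\Bigr\rceil,\qquad\beta=\frac mp-\frac14\in\Bigl[\frac{g+1}{2p},\frac gp\Bigr],\qquad\tau=2\pi\beta .$$

Take $u=(1,m)$ and $v=(1,-m)$. Their Weyl matrices do not commute, because $0<2m<p$. With $b_j=2\sin(2\pi mj/p)$, the formula

$$(H\psi)_j=b_{j-1}\psi_{j-1}+b_j\psi_{j+1}$$

defines a Hermitian $H\in\mathcal K$ with $\|H\|_F^2=4p$. Since $b_0=0$, it is the weighted adjacency matrix of the path $1,\dots,p$. Its spectrum is therefore symmetric. Moreover $|b_j|=2|\sin\tau j|$ for even $j$, and $|b_j|=2|\cos\tau j|$ for odd $j$.

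We construct $g$ approximate null vectors. For $\nu=1,\dots,g$, consider the window of integers $j$ with

$$\phi_j:=\tau j-\nu\pi\in[0,\pi/2].$$

These windows lie in the interior of the path, and consecutive windows are at least $1/(4\beta)>25$ apart.

Let $j_0$ and $j_1$ be the first and last odd integers in a window. Define $\psi$ on the odd integers from $j_0$ to $j_1$ by requiring $\psi_{j_0}=1$ and $(H\psi)_j=0$ for every even $j$ between them. Let $\psi$ vanish elsewhere. For these even $j$,

$$\Bigl|\frac{\psi_{j+1}}{\psi_{j-1}}\Bigr|=\frac{\cos\phi_{j-1}}{\sin\phi_j}.$$

The ratio exceeds $2$ when $\phi_j\le\pi/8$, and it is less than $1/2$ when $\phi_{j-1}\ge3\pi/8$.

Put $L=\lfloor1/(32\beta)\rfloor-1\ge p/(32g)-2$, so that $(2L+2)\tau\le\pi/8$. We have $\phi_{j_0}<2\tau$ and $\phi_{j_1}>\pi/2-2\tau$. The first $L$ ratios thus exceed $2$, and the last $L$ are less than $1/2$. So $|\psi_{j_0}|$ and $|\psi_{j_1}|$ are at most $2^{-L}\|\psi\|$. As $H\psi$ is supported on $\{j_0-1,j_1+1\}$,

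$$\|H\psi\|\le2\sqrt2\cdot2^{-L}\|\psi\|\le\delta\|\psi\| .$$

The $g$ vectors $\psi$ have disjoint supports, and so do their images. Hence $H$ has at least $g$ eigenvalues in $[-\delta,\delta]$.

Replace all eigenvalues in this interval by zero to obtain $D$. Its spectrum is still symmetric, so $\operatorname{Tr}D=0$ and $n_\pm(D)\le(p-g)/2=r$. Finally,

$$\|QD\|_F\le\|D-H\|_F\le\delta\sqrt p,\qquad\|D\|_F\ge(2-\delta)\sqrt p .$$

Thus $C(E,r)\ge1/\delta$. $\square$

## 8 Scope and remaining questions

All estimates are deterministic and use the Frobenius norm on Weyl coefficients. They give no sampling or running-time bounds. Their content is uniformity in the dimension and the pattern; the numerical constants have not been optimized.

The growth in $k$ is determined for general matrices over the class of all Weyl systems. The examples of Theorem 2 use both many qubits and a large qudit. We do not know whether doubly exponential growth occurs for states, in prime dimension, or for qubits alone.

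The growth in $1/\varepsilon$ is determined only for the four-label patterns of Theorem 4. For fixed $k\ge4$, the logarithm of the worst constant over patterns with at most $k$ labels lies between a constant multiple of $1/\varepsilon$ and $(20/\varepsilon)^{3k}$ as $\varepsilon\to0$. It is open whether $O_k(1/\varepsilon)$ always suffices.

Our bound against competitors of unrestricted rank requires (1), and Theorem 3(c) shows that it is false without some such hypothesis. It remains to decide whether strict completeness at rank $r_0$ always gives a dimension-free bound on $B$ at ranks up to $cr_0-\varepsilon d$, for an absolute constant $c>0$.
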